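\documentclass[11pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\I}{\mathbb I}
\newcommand{\G}{\mathcal G}
\newcommand{\F}{\mathcal F}
\newcommand{\W}{\mathcal W}
\newcommand{\N}{\mathcal N}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\eff}{eff}

\title{A mosaic test without tiles: finite-sample validity and optimal power for factor models}
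\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A factor model with known exposures fits well if its residuals are independent across assets. The mosaic permutation test checks this hypothesis in finite samples and without parametric assumptions. However, it needs locally constant exposures, and it must fit the residuals separately on disjoint groups of assets. We remove both requirements. Our test uses ordinary least squares residuals, allows the exposures to change at every observation, and is valid in finite samples, even under optional stopping. As the sample grows, it attains the largest local power possible for any valid test. This holds for Gaussian alternatives with arbitrary dimensions and exposures, and for all smooth alternatives in fixed dimension. A second construction is optimal for short panels with many assets. Tile-based tests provably fall short. With $p$ assets, $k$ factors and exposures in general position, their efficiency against typical alternatives is at most about $40\%$ when $k/p=0.1$, and they are powerless when $p\le 2k+1$. Our test has power once $(p-k)(p-k-1)>2k$, and this threshold is sharp.
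\end{abstract}

\section{Introduction}

\subsection{Motivation and problem statement}

A risk model is useful only while its factors account for the co-movement of asset returns. Suppose the returns $Y_t\in\R^p$ obey
\begin{equation}
Y_t=L_tX_t+\epsilon_t,\qquad t=1,\dots,T.
\end{equation}
The exposures $L_t\in\R^{p\times k}$, with $k<p$, are known. The factor returns $X_t$ and the residuals $\epsilon_t$ are unobserved. Writing $\epsilon_{\cdot,j}$ for the residual series of asset $j$, we wish to test
\begin{equation}
\mathcal H_0:\ \epsilon_{\cdot,1},\dots,\epsilon_{\cdot,p}\text{ are jointly independent}.
\end{equation}

Split the $T=nb$ time points into consecutive batches $B_1,\dots,B_n$ of size $b\ge2$. The residuals are \emph{locally exchangeable} if permuting time points within batches preserves the law of each $\epsilon_{\cdot,j}$. We call a test \emph{valid} if it rejects with probability at most $\alpha$ whenever $\mathcal H_0$ and local exchangeability hold, whatever the factor returns are and however they depend on $\epsilon$.

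Spector, Barber, Hastie, Kahn and Cand\`es (2024) constructed a valid test. They cut each batch into groups of assets, called tiles, run a separate regression in each tile, and reorder the rows of each tile at random. Their main theorem says that this \emph{mosaic permutation test} is valid for any statistic of the tile residuals, provided the exposures are constant within tiles. (They also allow batches that differ across assets. We use common batches, as in their recommended tiling.)

This guarantee has two costs. Every tile spends $k$ degrees of freedom on the same factor returns. And if the exposures change at each observation, the proposed remedy doubles $k$. This paper asks whether finite-sample validity requires either cost, and how much power a valid test can have.

\subsection{A motivating example}

The energy sector studied by Spector et al.\ (2024) has $p=183$ and $k=18$, so $k/p\approx0.1$. At this ratio, for exposures in general position and typical Gaussian alternatives, we show that a tile-based test asymptotically needs about $2.5$ times as much data as the best valid test, or more. Smaller sectors fare worse. With $k=18$, the mosaic test has no power unless $p\ge38$, or $p\ge74$ if the exposures keep changing. Our test has power from $p=25$ onward.

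\subsection{Contribution}

We give up the requirement that the fitted residuals inherit a permutation symmetry. We ask only that the \emph{statistic} have nonpositive average over permutations of the true residuals. Although these permutations cannot be computed, we show that such an average suffices for a finite-sample p-value.

\textbf{1. Validity under weaker assumptions.} Theorem \ref{thm:main} uses no tiles and does not assume locally constant exposures. It weakens local exchangeability to a conditional version, lets the exposures depend on earlier batches, and allows optional stopping. It makes no moment assumptions.

\textbf{2. Optimal power.} Theorems \ref{thm:gauss} and \ref{thm:smooth} identify the largest limiting power of any valid test as $n\to\infty$ and show that our test attains it. The first places no restriction on $p$, $k$ or the exposures. The second covers non-Gaussian alternatives. For fixed $T$ and $p\to\infty$, Theorem \ref{thm:short} attains the optimum by a second valid test.

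\textbf{3. A strict gap and a sharp threshold.} Theorem \ref{thm:tiles} shows that no choice of groups or statistic makes the mosaic test optimal. Corollary \ref{cor:threshold} lowers the number of assets needed from $2k+2$ to about $k+\sqrt{2k}$ and shows that it cannot be lowered further.

The validity guarantees hold in finite samples. The power comparisons are asymptotic, and our constants are conservative (see Section \ref{sec:disc}).

\subsection{Related literature}

The closest work is Spector et al.\ (2024) and its sequel, Spector, Barber and Cand\`es (2025). The sequel treats panel regressions, allows other invariances, and proves asymptotic robustness when the invariance fails. It retains cluster-by-cluster fitting and an augmented design. Finite-sample tests for regression coefficients also give up degrees of freedom to preserve a symmetry (Lei and Bickel, 2021; Wen, Wang and Wang, 2022; Guan, 2024). Halkiewicz (2026) quantifies such a loss for fixed-effect designs.

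We borrow ideas from three other lines of work.
\begin{itemize}
\item Zero-diagonal quadratic forms, and variance estimates based on the entrywise square of the residual projection, are established tools under heteroskedasticity (Hartley, Rao and Kiefer, 1969; Cattaneo, Jansson and Newey, 2018; Kline, Saggio and S\o lvsten, 2020; Cai, Li and Guo, 2026). The resulting tests are calibrated asymptotically.
\item Our calibration is a form of testing by betting (Waudby-Smith and Ramdas, 2024; Vor\'a\v cek and Orabona, 2025; Koning, 2023, for group invariance), with the randomized Markov inequality of Ramdas and Manole (2023). Our bets track the sequential $z$-test of Koning and van Meer (2025). That betting can match the $z$-test is known: see Martinez-Taboada and Ramdas (2026) for bounded data and Ramdas and Martinez-Taboada (2026) for unbounded data. Derumigny, Girard and Guyonvarch (2025) match it for i.i.d.\ data with bounded kurtosis. In our problem the scale is unknown and may change arbitrarily between batches. We handle this with a truncation in the spirit of Catoni (2012) and a version of Bonami's (1970) inequality.
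\item Our upper bounds on power adapt the orbit argument of Lehmann and Stein (1949) and the efficient-score argument of semiparametric theory (van der Vaart, 1998, Chapter 25).
\end{itemize}
To our knowledge, no earlier valid test of $\mathcal H_0$ has been shown to have power when $p\le2k+1$, or to attain the optimal local power.

\subsection{Notation}

Let $Y_{(i)},\epsilon_{(i)}\in\R^{b\times p}$ be the returns and residuals of batch $i$, viewed as vectors in $\R^b\otimes\R^p$ when convenient. Let $N_i$ be the space of arrays with rows $(L_tx_t)_{t\in B_i}$, $x_t\in\R^k$. The OLS residuals of batch $i$ are the projection of $Y_{(i)}$ onto $N_i^\perp$. The group $\G=(S_b)^p$ acts on $\R^{b\times p}$ by permuting each column separately. Put $J=\mathbf 1\mathbf 1^\top/b\in\R^{b\times b}$.

Let $H_t$ project onto $\mathrm{col}(L_t)^\perp$. For constant exposures we drop the index $t$ and set
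\begin{equation}\label{eq:W}
\W=\{W=W^\top: WL=0,\ \diag W=0\},\qquad q_W(e)=\frac12\sum_{t=1}^b(e_t-\bar e)^\top W(e_t-\bar e),
\end{equation}
where $\bar e$ is the average row of $e$. Exposures are in \emph{general position} if any $k$ rows are linearly independent. We write $\circ$ for the entrywise product, $\Phi$ and $\varphi$ for the standard normal distribution function and density, and $z=\Phi^{-1}(1-\alpha)$. In all limits, $b$ and $\alpha$ are fixed.

\section{Performance of tile-based tests}\label{sec:tiles}

The first obstruction is essentially noted by Spector et al.\ (2024). Take constant exposures in general position and $p\le2k+1$. A tile with at most $k$ assets has zero residuals, and two larger tiles cannot share a time point. So if the vectors $\epsilon_t$ are i.i.d.\ from \emph{any} law, the nonzero tiles are independent and have exchangeable rows. The mosaic test then rejects with probability at most $\alpha$. With augmented exposures $[L_t\ L_{t+1}]$ in general position, the same holds for $p\le4k+1$.

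A loss persists for larger $p$. Fix a partition of the assets for each batch. A \emph{tile test} is a function of the resulting tile residuals that has level $\alpha$ whenever reordering the rows of each tile separately preserves the law of $\epsilon$. The mosaic test with any statistic is a tile test, conditionally on partitions drawn independently of the data. For even $b$, so is the swap test of Spector, Barber and Cand\`es (2025).

\begin{theorem}\label{thm:tiles}
Let $p\to\infty$ and $k/p\to\kappa\in(0,1)$, with $n$ arbitrary and constant exposures in general position. Fix $\mu>0$ and draw $W$ uniformly from the sphere $\{W\in\W:n(b-1)\|W\|_F^2/2=\mu^2\}$. There are sets of probability tending to one such that, for every sequence of $W$ from these sets:
\begin{enumerate}
\item[(a)] $\|W\|_\op\le p^{-1/2}\log p$ and $\max_{j,l}|W_{jl}|\le p^{-3/4}$.
\item[(b)] If the $\epsilon_t$ are i.i.d.\ $\N(0,I_p+W)$, every sequence of tile tests, even one tailored to $W$, has power at most $\Phi(\mu\sqrt{\eff(\kappa)}-z)+o(1)$, where
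\begin{equation}
\eff(\kappa)=\max_{m=2,3,\dots}\Big(1-\frac1m\Big)\frac{(1-m\kappa)_+^2}{(1-\kappa)^2}<1.
\end{equation}
\end{enumerate}
\end{theorem}

For example, $\eff(0.1)\approx0.40$, and $\eff(\kappa)=0$ for $\kappa\ge1/2$. Section \ref{sec:power} gives valid tests with limiting power $\Phi(\mu-z)$ against the same alternatives. All proofs are in Appendix \ref{app}.

\section{Methodology}

\subsection{Main idea}

Suppose for now that $b=2$ and the exposures are constant. Take $W\in\W$. Since $WL=0$, the statistic $q_W(Y_{(i)})=q_W(\epsilon_{(i)})$ is free of the factor returns. Under the null, conditionally on each asset's unordered pair of residuals, it equals
\[
\sum_{j\ne l}W_{jl}c_jc_ls_js_l,
\]
where the $s_j$ are independent random signs and the $c_j$ are unknown constants.

We cannot simulate this variable, and it need not be symmetric. But we know two things about it for every $c$: its mean is zero, and its kurtosis is bounded by a universal constant. We use these facts to turn it into a bounded payoff with nonpositive mean, and we bet on these payoffs batch by batch. Finally, $\dim\W\ge(p-k)(p-k+1)/2-p$, so such statistics exist long before there are enough assets for two tiles.

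\subsection{The balanced test}

We now allow general batch sizes and exposures. Let $(\F_i)_{i=0}^n$ be a filtration such that $\epsilon_{(i)}$ is $\F_i$-measurable and the exposures of batch $i$ are $\F_{i-1}$-measurable.

\begin{assumption}[Conditional invariance]\label{as:inv}
For each $i$ and $g\in\G$, the arrays $g\epsilon_{(i)}$ and $\epsilon_{(i)}$ have the same law given $\F_{i-1}$.
\end{assumption}

Under $\mathcal H_0$ and local exchangeability, the law of $\epsilon$ is invariant under $\G^n$. For deterministic exposures, Assumption \ref{as:inv} then holds with $\F_i=\sigma(\epsilon_{(1)},\dots,\epsilon_{(i)})$. The assumption is strictly weaker. For instance, it lets volatility react to the last residual of the previous batch.

\begin{definition}\label{def:bal}
Let $K\ge2$. A Borel function $f:\R^{b\times p}\to[-\infty,\infty)$ is \emph{$K$-balanced} for batch $i$ if:
\begin{enumerate}
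\item[(i)] $f(e+\nu)=f(e)$ for all $e$ and all $\nu\in N_i$.
\item[(ii)] For every $e$, with $g$ uniform on $\G$, the variable $Z=f(ge)$ either is finite with $\E Z\le0$ and $\E Z^4\le K(\E Z^2)^2$, or equals $-\infty$ with probability at least $1/K$.
\end{enumerate}
\end{definition}

Condition (i) says that $f$ is a function of the OLS residuals. Condition (ii) restricts the statistic and says nothing about the data. The value $-\infty$ serves only to handle null sets in Theorem \ref{thm:smooth}.

\medskip\hrule\smallskip
\noindent\textbf{Algorithm 1}: The balanced test.
\smallskip\hrule\smallskip

\noindent\textbf{Inputs}: Constants $K\ge2$ and $a>0$, weights $v_1,\dots,v_n\ge0$ summing to one, and a $K$-balanced statistic $f_i$ for each batch. The choice of $f_i$ may depend measurably on $\F_{i-1}$.

\smallskip\noindent Step 1: Compute the payoffs
\begin{equation}
\xi_i=\psi\big(f_i(Y_{(i)})/a\big)\in[-1,1],\qquad \psi(y)=\frac{\max(y-y^4,-K)}K,\qquad\psi(-\infty)=-1.
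\end{equation}
Step 2: Let $r_i=\sum_{l>i}v_l$ and $F_0(\alpha)=\alpha$ for $\alpha\in[0,1]$. Define
\begin{equation}\label{eq:update}
F_i(\alpha)=F_{i-1}(\alpha)+\gamma_i(F_{i-1}(\alpha))\,\xi_i,\qquad
\gamma_i(w)=\min\Big\{w,\ 1-w,\ \frac{aK\varphi(\Phi^{-1}(w))}{\sqrt{r_{i-1}}}\Big\},
\end{equation}
omitting the third term if $r_{i-1}=0$.

\smallskip\noindent Step 3: Draw $U\sim\mathrm{Unif}(0,1)$ independently of $\F_n$. The p-value after $i$ batches is $p_i=\min\{\alpha:F_i(\alpha)\ge U\}$.
\smallskip\hrule\medskip

\begin{theorem}\label{thm:main}
Suppose Assumption \ref{as:inv} holds. For every stopping time $\tau\le n$ and every $\alpha\in(0,1)$,
\[
\P(p_\tau\le\alpha)\le\alpha .
\]
Moreover, for every $c\in(0,1)$, $\P(F_i(c\alpha)\ge c\text{ for some }i)\le\alpha$. In particular, rejecting when $p_n\le\alpha$ is a valid test of $\mathcal H_0$ for arbitrary exposures $L_1,\dots,L_T$.
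\end{theorem}

The second claim gives a nonrandomized test that can be monitored continuously. Its limiting power at the final batch is given by the formulas below with $\alpha$ replaced by $c\alpha$.

\subsection{A default choice of statistic}

Every real-valued $f$ satisfying (i) and $\sum_gf(ge)\le0$ is $|\G|$-balanced. For constant exposures, examples include any statistic of a batch's tile residuals minus its permutation mean, and averages of these over different tilings. For quadratic statistics, $K$ need not depend on the number of assets.

\begin{lemma}\label{lem:kurt}
If $f$ is a polynomial of degree at most two, satisfies Definition \ref{def:bal}(i), and has $\sum_gf(ge)\le0$ for all $e$, then $f$ is $16b^4$-balanced.
\end{lemma}

For constant exposures we suggest taking $f_i$ proportional to $q_W$. Here $W$ is the projection onto $\W$ of any guess at the missing covariance. The guess may come from any learning algorithm run on earlier batches. The next result shows that Algorithm 1 asymptotically reproduces the $z$-test. Note that $F_n(\alpha)$ is its rejection probability given the data.

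\begin{proposition}\label{prop:z}
Fix $K$ and let $n\to\infty$. Suppose the $Z_i=f_i(Y_{(i)})$ are independent with mean zero, and
\begin{equation}\label{eq:cond}
a\to0,\qquad\sum_i|\E Z_i^2-v_i|\to0,\qquad \rho:=\sum_i\E\min\{(Z_i/a)^2,(Z_i/a)^4\}\to0.
\end{equation}
Then $\E\,|F_n(\alpha)-\I(\sum_iZ_i>z)|\to0$.
\end{proposition}

\section{How much power can a valid test have?}\label{sec:power}

In this section the exposures are deterministic. We say that a sequence of alternatives has \emph{envelope} $\mu$ if every sequence of valid tests has power at most $\Phi(\mu-z)+o(1)$, and some sequence of valid tests has power tending to $\Phi(\mu-z)$. As usual for power envelopes, the tests may be tailored to the alternative.

\subsection{Arbitrary dimensions and exposures}

Let the batches be independent, with $\epsilon_{(i)}\sim\N(0,\Omega_i)$ and $\Omega_i$ positive definite. Let the columns of $A_i$ form a basis of $N_i^\perp$ with $A_i^\top\Omega_iA_i=I$. The $\G$-invariant covariance matrices form the cone
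\[
\mathcal C=\{J\otimes C+(I_b-J)\otimes D:\ C\succeq0,\ D\succeq0\text{ diagonal}\}.
\]
Let $M_i$ be the Frobenius projection of $I$ onto $\{A_i^\top\Gamma A_i:\Gamma\in\mathcal C\}$, and put $R_i=I-M_i$. Thus $R_i$ is the part of the OLS residual covariance that no invariant law explains.

\begin{theorem}\label{thm:gauss}
Let $n\to\infty$, and let $p$, $k$, the exposures and the $\Omega_i$ depend arbitrarily on $n$. Suppose
\[
\max_i\|R_i\|_F\to0,\qquad \tfrac12\sum_i\|R_i\|_F^2\to\mu^2\in(0,\infty).
\]
Then the envelope is $\mu$. Algorithm 1 attains it with $K=16b^4$ and $f_i(e)\propto e^\top A_iR_iA_i^\top e$.
\end{theorem}

\begin{remark}
Consider the alternatives of Theorem \ref{thm:tiles} with $n\to\infty$. Whitening by $\Omega_i=I_b\otimes(I_p+W)$ changes norms by a factor $1+o(1)$. Up to this factor, $\|R_i\|_F^2$ is the minimum over $C$ and $D$ of
\[
\|H(I_p+W-C)H\|_F^2+(b-1)\|W+H(I_p-D)H\|_F^2.
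\]
Since $W$ is orthogonal to $H(I_p-D)H$, the minimum is $(b-1)\|W\|_F^2$. Algorithm 1 therefore has limiting power $\Phi(\mu-z)$, strictly more than every tile test.
\end{remark}

\subsection{Non-Gaussian alternatives and the number of assets}

Now fix $p$ and $k$, and suppose each batch has the same exposures $L_1,\dots,L_b$, so that $N_i=N$. These $b$ matrices may all differ. Let $P_0$ be a $\G$-invariant law on $\R^{b\times p}$ with a positive density. Let $\mathcal B\subset L^2(P_0)$ be the closed subspace of functions $f$ of the OLS residuals with $\sum_gf(ge)=0$ almost everywhere.

\begin{theorem}\label{thm:smooth}
Let $(P_\theta)$ be differentiable in quadratic mean at $\theta=0$ with score $s$, and let the batches be i.i.d.\ from $P_{1/\sqrt n}$. Let $f^\star$ be the projection of $s$ onto $\mathcal B$. Then the envelope is $\mu=\|f^\star\|_{L^2(P_0)}$. Algorithm 1 attains it with $K=|\G|$ and $f_i$ proportional to a version of $f^\star$.
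\end{theorem}

This determines how many assets are needed to detect a weak missing factor.

\begin{corollary}\label{cor:threshold}
Let the $\epsilon_t$ be i.i.d.\ $\N(0,I_p+uu^\top/\sqrt n)$.
\begin{enumerate}
\item[(a)] Suppose $(p-k)(p-k-1)>2k$. If the exposures are constant, or if $b\ge k+2$ and $L_1,\dots,L_b$ are arbitrary, then $\mu>0$ for almost every $u\in\R^p$.
\item[(b)] Suppose $(p-k)(p-k-1)\le2k$. Then for almost every constant $L$, we have $\mu=0$ for all $u$.
\end{enumerate}
\end{corollary}

One need not know the residual variances or the signal strength.

\begin{corollary}\label{cor:adapt}
Fix constant exposures and a symmetric $\Delta$ not orthogonal to $\W$. Let the $\epsilon_t$ be i.i.d.\ $\N(0,D+h\Delta/\sqrt n)$. A single choice of inputs to Algorithm 1 attains the envelope for every positive definite diagonal $D$ and every $h>0$.
\end{corollary}

\subsection{Short panels}

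If $n$ is bounded there are too few rounds of betting, and we calibrate differently. Take constant exposures, $W\in\W$ and $\mu>0$. Let $\tilde\epsilon_t$ be $HY_t$ minus its batch mean. Define $x_i\in\R^p$ by $x_{ij}=(b-1)^{-1}\sum_{t\in B_i}\tilde\epsilon_{t,j}^2$. With $\Theta=H\circ H$, its pseudoinverse $\Theta^+$, and $\Xi=W\circ W$, set
\[
q=\sum_iq_W(Y_{(i)}),\qquad \hat V=\frac{b-1}2\sum_ix_i^\top\Theta^+\Xi\,\Theta^+x_i .
\]
Let $S(\mathbf Y)=q/\sqrt{\hat V}$ if $\hat V\ge\mu^2/2$ and $\max_{t,j}|\tilde\epsilon_{t,j}|\le\log p$. Otherwise let $S(\mathbf Y)=-\infty$. As in Dufour (2006), we maximize over the unknown nuisance:
\begin{equation}\label{eq:sup}
p_{\rm short}=\Psi(S(\mathbf Y)),\qquad\Psi(s)=\sup_{e\in\R^{T\times p}}\P\big(S(ge)\ge s\big),\quad g\sim\mathrm{Unif}(\G^n).
\end{equation}
Asymptotically, this worst case costs nothing.

\begin{theorem}\label{thm:short}
Rejecting when $p_{\rm short}\le\alpha$ is always valid. Moreover, fix $n\ge1$ and let $p\to\infty$. Suppose $n(b-1)\|W\|_F^2/2\to\mu^2$ and, for some $c>0$,
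\begin{equation}\label{eq:deloc}
\min_jH_{jj}\ge c,\quad\max_{j\ne l}|H_{jl}|\le p^{-c},\quad\|W\|_\op\le\frac{\log p}{\sqrt p},\quad\max_{j,l}|W_{jl}|\le p^{-1/2-c}.
\end{equation}
If the $\epsilon_t$ are i.i.d.\ $\N(0,I_p+W)$, then the envelope is $\mu$, and this test attains it.
\end{theorem}

The theorem applies even when $T=2$ and $k>p/2$. The conditions on $W$ hold in Theorem \ref{thm:tiles}. Those on $H$ hold with probability tending to one if $L$ has i.i.d.\ standard Gaussian entries and $k/p\to\kappa\in(0,1)$. Indeed, $u^\top Hu$ is then $\mathrm{Beta}(\frac{p-k}2,\frac k2)$ for each unit vector $u$, and the claim follows from \eqref{eq:chi}, polarization and a union bound.

\section{Discussion}\label{sec:disc}

Finite-sample validity requires neither tiles nor locally constant exposures, and dropping them recovers all the local power available to valid tests. Several limitations remain.
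\begin{itemize}
\item \underline{Constants}. One batch multiplies $F_i(\alpha)$ by at most $1+1/(2K)$, so Algorithm 1 needs a great many batches. We do not claim that it beats the mosaic test at sample sizes such as $T=350$. The proof of Theorem \ref{thm:main} also allows any $[-1,1]$-valued balanced statistic to serve directly as the payoff, which may help in practice.
\item \underline{Computation}. We do not know how to evaluate the supremum in \eqref{eq:sup} efficiently. Any upper bound on it preserves validity.
\item \underline{Choice of statistic}. The mosaic test accepts any statistic of the whole panel of tile residuals. Algorithm 1 works batch by batch with balanced statistics. This loses no local power in Theorems \ref{thm:gauss} and \ref{thm:smooth}, but it may matter for strong, sparse signals in short panels.
\end{itemize}

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
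Bonami, A. (1970). \'Etude des coefficients de Fourier des fonctions de $L^p(G)$. \emph{Ann. Inst. Fourier} 20.

Cai, L., Li, W. and Guo, X. (2026). Testing for peer effects in heteroskedastic fixed-effects panels. arXiv:2610.20045.

Catoni, O. (2012). Challenging the empirical mean and empirical variance: a deviation study. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 48.

Cattaneo, M., Jansson, M. and Newey, W. (2018). Inference in linear regression models with many covariates and heteroscedasticity. \emph{JASA} 113.

de Jong, P. (1987). A central limit theorem for generalized quadratic forms. \emph{Probab. Theory Related Fields} 75.

Derumigny, A., Girard, L. and Guyonvarch, Y. (2025). Can we have it all? Non-asymptotically valid and asymptotically exact confidence intervals for expectations and linear regressions. Preprint.

Dufour, J.-M. (2006). Monte Carlo tests with nuisance parameters. \emph{J. Econometrics} 133.

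Evans, L. and Gariepy, R. (1992). \emph{Measure Theory and Fine Properties of Functions}. CRC Press.

Guan, L. (2024). A conformal test of linear models via permutation-augmented regressions. \emph{Ann. Statist.} 52.

Halkiewicz, S. (2026). Exact inference in fixed-effect regressions with concentrated identifying variation. arXiv:2608.04839.

Hartley, H., Rao, J. and Kiefer, G. (1969). Variance estimation with one unit per stratum. \emph{JASA} 64.

Kline, P., Saggio, R. and S\o lvsten, M. (2020). Leave-out estimation of variance components. \emph{Econometrica} 88.

Koning, N. (2023). Measuring evidence against exchangeability and group invariance with e-values. arXiv:2310.01153.

Koning, N. and van Meer, S. (2025). Anytime validity is free: inducing sequential tests. arXiv:2501.03982.

Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. \emph{Ann. Statist.} 28.

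Le Cam, L. and Yang, G. (1988). On the preservation of local asymptotic normality under information loss. \emph{Ann. Statist.} 16.

Lehmann, E. and Stein, C. (1949). On the theory of some non-parametric hypotheses. \emph{Ann. Math. Statist.} 20.

Lei, L. and Bickel, P. (2021). An assumption-free exact test for fixed-design linear models with exchangeable errors. \emph{Biometrika} 108.

Martinez-Taboada, D. and Ramdas, A. (2026). Gaussian-efficient testing by betting on the mean of bounded data. arXiv:2608.21694.

Ramdas, A. and Manole, T. (2023). Randomized and exchangeable improvements of Markov's, Chebyshev's and Chernoff's inequalities. Preprint.

Ramdas, A. and Martinez-Taboada, D. (2026). Gaussian-efficient nonasymptotic confidence sets for unbounded means. arXiv:2610.42058.

Spector, A., Barber, R. F. and Cand\`es, E. (2025). Mosaic inference on panel data. arXiv:2506.03599.

Spector, A., Barber, R. F., Hastie, T., Kahn, R. N. and Cand\`es, E. (2024). The mosaic permutation test: an exact and nonparametric goodness-of-fit test for factor models. arXiv:2404.15017.

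van der Vaart, A. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

Vor\'a\v cek, V. and Orabona, F. (2025). STaR-Bets: sequential target-recalculating bets for tighter confidence intervals. arXiv:2505.22422.

Waudby-Smith, I. and Ramdas, A. (2024). Estimating means of bounded random variables by betting. \emph{JRSS B} 86.

Wen, K., Wang, T. and Wang, Y. (2022). Residual permutation test for regression coefficient testing. arXiv:2211.16182.
\par}

\appendix
\section{Proofs}\label{app}

\subsection{Proof of Theorem \ref{thm:main} and Lemma \ref{lem:kurt}}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We show that the payoffs have nonpositive mean, that each $F_i$ is a distribution function, and that $F_i(\alpha)$ is a supermartingale.

\underline{Step 1}: We claim that $\E\psi(Z)\le0$ for any $Z$ as in Definition \ref{def:bal}(ii). Let $E$ be the event that $Z=-\infty$ or $Z-Z^4<-K$, and let $\pi=\P(E)$. Since $y-y^4<1/2$ for all $y$, we have $K\E\psi(Z)\le1/2-K\pi$. This settles the case $\pi\ge1/(2K)$.

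Otherwise $Z$ is finite. Put $m=(\E Z^4)^{1/4}$. By H\"older's inequality,
\[
\E[Z;E^c]\le-\E[Z;E]\le m\pi^{3/4},\qquad
\E[Z^2;E^c]\ge\frac{m^2}{\sqrt K}-m^2\sqrt\pi\ge\frac{m^2}{4\sqrt K}.
\]
Hence $\E[Z^4;E^c]\ge m^4/(16K)$, and
\[
K\E\psi(Z)\le m\pi^{3/4}-\frac{m^4}{16K}-K\pi .
\]
Young's inequality gives $m\pi^{3/4}\le m^4/(16K)+\frac34(4K)^{1/3}\pi$. Since $\frac34(4K)^{1/3}\le K$ for $K\ge2$, the claim follows.

\underline{Step 2}: The function $\varphi(\Phi^{-1}(w))$ has decreasing derivative $-\Phi^{-1}(w)$, so $\gamma_i$ is concave. As $0\le\gamma_i(w)\le\min(w,1-w)$, its slopes lie in $[-1,1]$. Thus $w\mapsto w+\gamma_i(w)\xi_i$ is continuous, nondecreasing, and fixes $0$ and $1$. The same is then true of $F_i$, so $\{p_i\le\alpha\}=\{U\le F_i(\alpha)\}$.

\underline{Step 3}: By Definition \ref{def:bal}(i), $f_i(Y_{(i)})=f_i(\epsilon_{(i)})$. Condition (ii) is unaffected by dividing by $a$. So Assumption \ref{as:inv} and Step 1 give
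\[
\E[\xi_i\mid\F_{i-1}]=\E\Big[\frac1{|\G|}\sum_g\psi\big(f_i(g\epsilon_{(i)})/a\big)\Bigm|\F_{i-1}\Big]\le0 .
\]
Therefore $F_i(\alpha)$ is a nonnegative supermartingale started at $\alpha$. Optional stopping yields $\P(p_\tau\le\alpha)=\E F_\tau(\alpha)\le\alpha$. The second claim is Ville's maximal inequality applied to $F_i(c\alpha)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:kurt}]
We adapt the usual induction for Bonami's inequality. Fix $e$ and let $g=(\pi_1,\dots,\pi_p)$ be uniform. Let $\mathcal S_j$ be the space of mean-zero functions of $\pi_j$ that are polynomials of degree at most two in $\pi_je_{\cdot,j}$. These vectors lie in a hyperplane, so $\dim\mathcal S_j\le b(b+1)/2\le b^2$. The space is invariant under left translation on $S_b$. Hence, for an orthonormal basis $(h_{jl})_l$, the sum $\sum_lh_{jl}^2$ is constant and equals $\dim\mathcal S_j$. It follows that $|h|\le b\|h\|_2$ for all $h\in\mathcal S_j$.

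Say that $F$ has order $d$ if it is a linear combination of products of at most $d$ functions from distinct $\mathcal S_j$. We prove that $\|F\|_4^2\le(2b)^d\|F\|_2^2$ by induction on $p$. This is trivial if $p=0$ or $d=0$. Otherwise write $F=G+\sum_lc_lh_{pl}$, where $G$ and the $c_l$ depend only on $\pi_1,\dots,\pi_{p-1}$ and have orders $d$ and $d-1$. Put $s^2=\sum_lc_l^2$. Given $\pi_1,\dots,\pi_{p-1}$, the variable $F-G$ has mean zero, variance $s^2$ and modulus at most $bs$. So the conditional mean of $F^4$ is at most
\[
G^4+6G^2s^2+4b|G|s^3+b^2s^4\le G^4+8G^2s^2+3b^2s^4\le(G^2+2bs^2)^2 .
\]
By Minkowski's inequality and the induction hypothesis,
\[
\|F\|_4^2\le\|G\|_4^2+2b\sum_l\|c_l\|_4^2\le(2b)^d\Big(\|G\|_2^2+\sum_l\|c_l\|_2^2\Big)=(2b)^d\|F\|_2^2 .
\]
Since $f(ge)$ has order two, the lemma follows.
\end{proof}

\subsection{Proof of Proposition \ref{prop:z}}

Write $w_i=F_i(\alpha)$, $x_i=\Phi^{-1}(w_i)$, $\zeta_i=aK\xi_i$ and $S_i=\sum_{l\le i}Z_l$.

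\underline{Step 1}: We compare $\zeta_i$ with $Z_i$. Considering $|y|\le1$ and $|y|>1$ separately gives $|K\psi(y)-y|\le(K+1)\min(|y|,y^4)$. Both $\min(|y|,y^4)$ and its square are at most $\min(y^2,y^4)$. Hence
\begin{equation}\label{eq:close}
\sum_i\E|\zeta_i-Z_i|\to0,\qquad\sum_i\E(\zeta_i-Z_i)^2\to0,\qquad\sum_i|\E\xi_i|\le2\rho .
\end{equation}
By Cauchy--Schwarz, $\sum_i|\E\zeta_i^2-v_i|\to0$. Since $|\zeta_i|\le aK$, also $\sum_i\var(\zeta_i^2)\to0$. Finally, $\sum_i\E[Z_i^2;|Z_i|>a]\le a^2\rho$. So Lindeberg's condition holds, and $\max_iv_i\to0$.

\underline{Step 2}: We follow $x_i$ until shortly before the end. Fix $\eta\in(0,1)$ and $M>|z|$. Let $m=\min\{i:r_i\le\eta\}$, so that $r_m\to\eta$. Let $\tau$ be the smaller of $m$ and the first $i$ with $|x_i|>M$. For large $n$ and $i\le\tau$, the minimum in \eqref{eq:update} is its third term. Thus
\[
w_i=\Phi(x_{i-1})+\varphi(x_{i-1})h_i,\qquad h_i=\zeta_i/\sqrt{r_{i-1}},\qquad |h_i|\le aK/\sqrt\eta\to0 .
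\]
Taylor expansion of $\Phi^{-1}$ gives $x_i=x_{i-1}+h_i+x_{i-1}h_i^2/2+O(|h_i|^3)$. Also $\sqrt{r_i}=\sqrt{r_{i-1}}-v_i/(2\sqrt{r_{i-1}})+O(v_i^2)$. The constants depend only on $M$ and $\eta$. Multiplying,
\[
\sqrt{r_i}\,x_i-\sqrt{r_{i-1}}\,x_{i-1}=\zeta_i+\frac{x_{i-1}}{2\sqrt{r_{i-1}}}(\zeta_i^2-v_i)+o(1)(\zeta_i^2+v_i),
\]
with a uniform $o(1)$. The middle term has a bounded predictable coefficient. By Step 1 and Doob's inequality, its partial sums up to $\tau$ tend to zero uniformly in probability. So do those of the last term. Since $x_0=-z$ and $r_0=1$,
\[
\max_{i\le\tau}|\sqrt{r_i}\,x_i-(S_i-z)|\to0\quad\text{in probability}.
\]
In particular, $\P(\tau<m)\le\P(\max_i|S_i-z|\ge M\sqrt\eta-1)+o(1)$. By Kolmogorov's inequality this is arbitrarily small for large $M$. Therefore $w_m-\Phi((S_m-z)/\sqrt\eta)\to0$ in probability.

\underline{Step 3}: Let $I_m=\I(S_m>z)$. For $w\in[0,1]$ we have $|w-I_m|=I_m+(1-2I_m)w$. By independence, $\gamma_i\le1$ and \eqref{eq:close},
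\[
\E|w_n-I_m|\le\E|w_m-I_m|+2\rho=\E\,\Phi(-|S_m-z|/\sqrt\eta)+o(1).
\]
The pair $(S_m,S_n-S_m)$ converges to independent centered normals with variances $1-\eta$ and $\eta$. Hence the right side, and also $\P(I_m\ne\I(S_n>z))$, have limits that vanish as $\eta\to0$. \qed

\subsection{Two lemmas on power}

We use a standard consequence of the Neyman--Pearson lemma and Le Cam's lemmas (van der Vaart, 1998, Chapters 6 and 15).
\begin{quote}
(NP) If $\log(dQ/dP)\Rightarrow\N(-\sigma^2/2,\sigma^2)$ under a sequence of laws $P$, then $Q$ is contiguous to $P$. Tests with $P$-level $\alpha$ have $Q$-power at most $\Phi(\sigma-z)+o(1)$.
\end{quote}

\begin{lemma}\label{lem:reduce}
For any valid test $\phi$ and any alternative, there is a test $\bar\phi$ with the same power that depends only on the OLS residuals and has level $\alpha$ under every $\G^n$-invariant law of $\epsilon$.
\end{lemma}
\begin{proof}
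Write $\mathbf Y=\Pi\epsilon+\nu$, where $\Pi$ projects onto $\bigoplus_iN_i^\perp$. Let $\lambda(d\nu\mid r)$ be the law of $\nu$ given $\Pi\epsilon=r$ under the alternative. Set $\bar\phi(r)=\int\phi(r+\nu)\lambda(d\nu\mid r)$. This preserves power.

Now fix $e\in\R^{T\times p}$ and let $\epsilon=ge$ with $g$ uniform on $\G^n$. This law satisfies $\mathcal H_0$ and local exchangeability. Draw $\nu\sim\lambda(\cdot\mid\Pi\epsilon)$. As $\Pi\epsilon+\nu-\epsilon\in\bigoplus_iN_i$, there are factor returns for which $\mathbf Y=\Pi\epsilon+\nu$. Validity gives $\E\bar\phi(\Pi ge)\le\alpha$. Every invariant law is a mixture of these laws.
\end{proof}

\begin{lemma}\label{lem:lan}
Let $y$ have law $P=\N(0,I+C_0)$ or $Q=\N(0,I+C_1)$, in any dimension. Suppose $\|C_0\|_\op+\|C_1\|_\op\to0$ and $\|C_1-C_0\|_F^2/2\to\mu^2<\infty$. Let $\Lambda$ be $y^\top(C_1-C_0)y/2$ minus its $P$-mean. Then (NP) applies with $\sigma=\mu$, and $\Lambda\Rightarrow\N(\mu^2,\mu^2)$ under $Q$.
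\end{lemma}
\begin{proof}
Let $C=(I+C_0)^{-1/2}(C_1-C_0)(I+C_0)^{-1/2}$ have eigenvalues $c_l$. Then $\max|c_l|\to0$ and $\sum c_l^2\to2\mu^2$. Let $w_l$ be the coordinates of $(I+C_0)^{-1/2}y$ in an eigenbasis of $C$. Under $P$ they are i.i.d.\ standard normal, and
\[
\log\frac{dQ}{dP}=\frac12\sum_l\Big(\frac{c_lw_l^2}{1+c_l}-\log(1+c_l)\Big)=\frac12\sum_lc_l(w_l^2-1)-\frac{\mu^2}2+o_P(1).
\]
The first term on the right tends to $\N(0,\mu^2)$ by Lyapunov's theorem. It differs from $\Lambda$ by a centered variable of variance $\|(I+C_0)C(I+C_0)-C\|_F^2/2\to0$. Le Cam's third lemma completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:gauss}}

\underline{Step 1}: We verify that $M_i$ is well defined. In a $\G$-invariant symmetric matrix, the $b\times b$ block of two distinct assets is a multiple of $J$. The block of a single asset is a combination of $J$ and $I_b-J$. This gives the stated form of $\mathcal C$.

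The set $\{A_i^\top(J\otimes C)A_i:C\succeq0\}$ consists of all positive semidefinite matrices with range in a fixed subspace, so it is closed. The cone $A_i^\top\mathcal CA_i$ is the sum of this set and $p$ rays of positive semidefinite matrices. The sum is closed because the trace of a sum bounds each summand.

Thus $M_i=A_i^\top\Gamma_iA_i$ for some $\Gamma_i\in\mathcal C$. By the characterization of projections onto convex cones,
\begin{equation}\label{eq:kkt}
\tr(R_iM_i)=0,\qquad\tr(R_iA_i^\top\Gamma A_i)\le0\quad\text{for all }\Gamma\in\mathcal C .
\end{equation}

\underline{Step 2}: Let $P$ make the batches independent $\N(0,\Gamma_i)$. This law is $\G^n$-invariant. The OLS residuals are equivalent to the vectors $y_i=A_i^\top\epsilon_{(i)}$. These have covariance $I-R_i$ under $P$ and $I$ under the alternative. Lemma \ref{lem:reduce}, and Lemma \ref{lem:lan} with $C_0=-\bigoplus_iR_i$ and $C_1=0$, give the upper bound.

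\underline{Step 3}: Put $\sigma_i^2=\tr((R_iM_i)^2)/2$ and $\sigma^2=\sum_i\sigma_i^2$, so that $\sigma\to\mu$. Choose
\[
f_i(e)=\frac{e^\top A_iR_iA_i^\top e}{2\sigma},\qquad v_i=\sigma_i^2/\sigma^2,\qquad a=(\max_iv_i)^{1/8}.
\]
For each $e$, the matrix $\sum_g(ge)(ge)^\top$ lies in $\mathcal C$. So $f_i$ is $16b^4$-balanced, by \eqref{eq:kkt} and Lemma \ref{lem:kurt}.

Under $P$, the $Z_i$ are independent Gaussian quadratic forms with mean zero and variance $v_i$. Hence $\E Z_i^4\le15v_i^2$ and $\rho\le15(\max_iv_i)^{1/2}\to0$. Also $\sum_iZ_i=\Lambda/\sigma$. By Proposition \ref{prop:z} and contiguity, $F_n(\alpha)-\I(\Lambda/\sigma>z)\to0$ in probability under the alternative. The power therefore tends to $\Phi(\mu-z)$. \qed

\subsection{Proof of Theorem \ref{thm:smooth} and its corollaries}

\begin{proof}[Proof of Theorem \ref{thm:smooth}]
Let $\Pi$ project onto $N^\perp$. In $L^2(P_0)$, let $\mathcal O$ be the functions of $\Pi e$ and $\mathcal I$ the $\G$-invariant functions. Let $E_{\mathcal O}$ be the projection onto $\mathcal O$.

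\underline{Step 1}: Take a bounded, centered $h\in\mathcal I$. For small $\theta$, the law $P'_\theta=(1+\theta h)P_0$ is invariant and has score $h$. Passing to a statistic preserves differentiability in quadratic mean and replaces the score by its conditional expectation (Le Cam and Yang, 1988). So the laws of the OLS residuals along the two paths have scores $E_{\mathcal O}s$ and $E_{\mathcal O}h$.

For a path with score $\dot\ell$, the log likelihood ratio of $n$ observations at $\theta=n^{-1/2}$ is $n^{-1/2}\sum_i\dot\ell_i-\|\dot\ell\|^2/2+o_{P_0}(1)$ (van der Vaart, 1998, Lemma 25.14). Subtracting the two expansions and applying Le Cam's third lemma, we see that (NP) holds between the two paths with $\sigma=\|E_{\mathcal O}(s-h)\|$. By Lemma \ref{lem:reduce}, valid tests have power at most $\Phi(\sigma-z)+o(1)$.

Averaging over $\G$ is the projection onto $\mathcal I$. So $\mathcal B=\mathcal O\cap\mathcal I^\perp$, which is the orthogonal complement of $E_{\mathcal O}\mathcal I$ in $\mathcal O$. Hence $\inf_{h\in\mathcal I}\|E_{\mathcal O}(s-h)\|=\mu$. Bounded functions are dense in $\mathcal I$, and centering $h$ does not increase this norm. The upper bound follows.

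\underline{Step 2}: The identity $\sum_gf^\star(ge)=0$ holds only almost everywhere, whereas validity requires control at every $e$. Write $f^\star(e)=F(\Pi e)$ with $F$ finite and Borel. A measurable function is approximately continuous almost everywhere (Evans and Gariepy, 1992, Section 1.7). Let $E\subset N^\perp$ be a Borel null set off which $F$ is approximately continuous. Set $f(e)=-\infty$ if $\Pi e\in E$, and $f(e)=F(\Pi e)$ otherwise.

Fix $e$. If $\Pi ge\in E$ for some $g$, then $f(ge)=-\infty$ with probability at least $1/|\G|$. Otherwise each map $e'\mapsto F(\Pi ge')$ is approximately continuous at $e$. This is because $g$ is an isometry, and a ball is contained in the product of balls of the same radius in $N^\perp$ and $N$. The sum of these maps is then approximately continuous at $e$ and vanishes almost everywhere, so it vanishes at $e$. The kurtosis bound is automatic for $K=|\G|$. Thus $f$ is $|\G|$-balanced.

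\underline{Step 3}: If $\mu=0$, take $f_i=0$. Otherwise take $f_i=f/(\mu\sqrt n)$ and $v_i=1/n$. For fixed $a$, dominated convergence gives $\rho\to0$ under $P_0$. So \eqref{eq:cond} holds if $a\to0$ slowly enough. By Le Cam's third lemma, $\sum_iZ_i\Rightarrow\N(\langle f^\star,s\rangle/\mu,1)=\N(\mu,1)$ under the alternative. Proposition \ref{prop:z} and contiguity give the limiting power.
\end{proof}

Both corollaries use the form of $f^\star$ when the $\epsilon_t$ are i.i.d.\ $\N(0,I_p+\theta\Delta)$. The score is $e^\top(I_b\otimes\Delta)e/2$, centered. Choose an invariant symmetric $\Gamma$ to minimize the Frobenius norm of
\begin{equation}\label{eq:R}
R=\Pi(I_b\otimes\Delta-\Gamma)\Pi ,
\end{equation}
and let $h$ be $e^\top\Gamma e/2$, centered. Then $R$ is orthogonal to every invariant symmetric matrix, so $E_{\mathcal O}(s-h)=e^\top Re/2$ lies in $\mathcal B$. Hence $f^\star(e)=e^\top Re/2$ and $\mu^2=\|R\|_F^2/2$. For constant exposures, $R=(I_b-J)\otimes W$, where $W$ is the projection of $\Delta$ onto $\W$. In that case $f^\star=q_W$.

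\begin{proof}[Proof of Corollary \ref{cor:threshold}]
Put $d=p-k$. The inequality $d(d-1)>2k$ is equivalent to $d(d+1)/2>p$.

(a) Let $V_t$ be the range of $H_t$. There is a $t\le b$ with $V_t\subset V_1+\dots+V_{t-1}$. For constant exposures take $t=2$. In general, the partial sums start at dimension at least $p-k$ and so can grow at most $k$ times.

Suppose $R=0$ in \eqref{eq:R}. Write $\Gamma=\mathbf 1\mathbf 1^\top\otimes C+I_b\otimes D$ with $D$ diagonal. The off-diagonal blocks give $H_sCH_t=0$ for $s<t$, and hence $H_tCH_t=0$. The diagonal block then gives $H_t\Delta H_t=H_tDH_t$. The left side ranges over a space of dimension at least $d(d+1)/2$, and the right side over one of dimension at most $p$. So $\mu=0$ confines $\Delta$ to a proper subspace. The matrices $uu^\top$ span all symmetric matrices, so the exceptional $u$ lie in the zero set of a nonzero polynomial.

(b) It suffices to show that $\W=\{0\}$. Let $L_{\rm top}$ be the first $k$ rows of $L$ and $L_{\rm bot}$ the rest. For almost every $L$, the space $\mathrm{col}(L)^\perp$ has a basis matrix $A$ whose last $d$ rows form $I_d$ and whose first $k$ rows $a_1,\dots,a_k$ are the columns of $-L_{\rm bot}L_{\rm top}^{-1}$. Any $W\in\W$ equals $ABA^\top$ with $B$ symmetric, $\diag B=0$, and $a_j^\top Ba_j=0$ for $j\le k$. A nonzero quadratic form vanishes only on a null set. So for almost every $L$, each equation lowers the dimension of the solution space by one until it reaches zero. As $k\ge d(d-1)/2$, we get $B=0$.
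\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:adapt}]
Let $\Sigma=HDH$, and let $W(\Sigma)$ maximize $2\tr(W\Delta)-\tr((W\Sigma)^2)$ over $\W$. Rescaling the assets by $D^{-1/2}$ in \eqref{eq:R} shows that $f^\star=hq_{W(\Sigma)}$. The map $W(\cdot)$ is continuous and nonzero wherever $\Sigma$ is positive definite on $\mathrm{col}(L)^\perp$.

For $i\le n_0=\lceil\sqrt n\rceil$ set $f_i=0$ and $v_i=0$. Let $\hat\Sigma$ be the second-moment matrix of the OLS residuals in these batches. Put $\hat W=W(\hat\Sigma)$ and $\hat\sigma^2=(b-1)\tr((\hat W\hat\Sigma)^2)/2$. For $i>n_0$ take $v_i=1/(n-n_0)$ and $f_i=\sqrt{v_i}\,q_{\hat W}/\hat\sigma$, or $f_i=0$ if this is undefined. Take $K=16b^4$ and $a=n^{-1/8}$.

Under $P_0$, $\hat\Sigma\to\Sigma$ almost surely. Conditionally on the first $n_0$ batches, \eqref{eq:cond} therefore holds with $\rho=O(n^{-1/2})$. A variance computation gives $\sum_iZ_i=n^{-1/2}\sum_if^\star(\epsilon_{(i)})/\mu+o_{P_0}(1)$. Conclude as in Step 3 above.
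\end{proof}

\subsection{Proof of Theorem \ref{thm:short}}

We have $S(\mathbf Y)=S(\epsilon)$. So $p_{\rm short}$ is at least the permutation p-value computed from the true residuals, which proves validity.

Steps 1--3 show that $\limsup\Psi(s)\le1-\Phi(s)$ for each real $s$. Take any sequence of arrays $e$. We may pass to subsequences, and we may center each column within each batch, as this does not change $S$. Let $\epsilon=ge$. Its columns are independent and centered. Column $j$ has covariance $\bigoplus_id_{ij}(I_b-J)$, where $d_{ij}=(b-1)^{-1}\sum_{t\in B_i}e_{t,j}^2$. Let $A=\max|e_{t,j}|$.

\underline{Step 1}: Suppose $A>\log^2p$. Choose a column $j$ with an entry of modulus $A$. Condition on this column's permutation, and let $t$ be the position of that entry. Then
\[
\tilde\epsilon_{t,j}/A=\pm H_{jj}+\sum_{l\ne j}H_{jl}\epsilon_{t,l}/A .
\]
The summands are independent, centered and bounded by $p^{-c}$. Along a subsequence, the variance of their sum converges in $[0,\infty]$. If the limit is zero, then $|\tilde\epsilon_{t,j}|\ge cA/2$ with probability tending to one. Otherwise the standardized sum is asymptotically normal. The sum then falls in any prescribed interval of length $2/\log p$ with probability tending to zero. In both cases $\P(|\tilde\epsilon_{t,j}|\le\log p)\to0$, so $\P(S\ge s)\to0$.

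\underline{Step 2}: Now suppose $A\le\log^2p$, and let $\tilde O$ hide constants and powers of $\log p$. Then $d_{ij}=\tilde O(1)$. We have $q=\sum_{j<l}q_{jl}$ with $q_{jl}=W_{jl}\langle\epsilon_{\cdot,j},\epsilon_{\cdot,l}\rangle$, and
\[
V:=\var(q)=\frac{b-1}2\sum_id_i^\top\Xi d_i .
\]
We show that $\E|\hat V-V|\to0$, uniformly over such $e$.

For $u\in\R^p$ put $B_u=H\diag(u)H$, so that $\|B_u\|_F^2=u^\top\Theta u$. Then
\[
u^\top x_i=\frac1{b-1}\sum_{j,l}(B_u)_{jl}\sum_{t\in B_i}\epsilon_{t,j}\epsilon_{t,l}.
\]
The terms with $j=l$ are nonrandom, and those with $j<l$ are centered and uncorrelated. So $\E x_i=\Theta d_i$ and $\mathrm{Cov}(x_i)\preceq\tilde O(1)\Theta$. Hence $y_i=(\Theta^+)^{1/2}x_i$ has mean $m_i=\Theta^{1/2}d_i$ and covariance at most $\tilde O(1)I$. The rows of $\Theta$ sum to $H_{jj}\le1$, so $\|m_i\|=\tilde O(\sqrt p)$.

Since $W=HWH$,
\[
|u^\top\Xi u'|=|\tr(B_uWB_{u'}W)|\le\|W\|_\op^2\,(u^\top\Theta u)^{1/2}(u'^\top\Theta u')^{1/2}.
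\]
So $\tilde\Xi=(\Theta^+)^{1/2}\Xi(\Theta^+)^{1/2}$ satisfies $\Xi=\Theta^{1/2}\tilde\Xi\Theta^{1/2}$ and $\|\tilde\Xi\|_\op=\tilde O(1/p)$.

Next we bound its nuclear norm. The diagonal of $\Theta$ is at least $c^2$, and its off-diagonal part has squared Frobenius norm at most $p^{1-2c}$. By Weyl's inequality, only $O(p^{1-2c})$ eigenvalues of $\Theta$ lie below $c^2/2$. Let $\Pi'$ project onto the remaining eigenvectors. Then $\tilde\Xi-\Pi'\tilde\Xi\Pi'$ has rank $O(p^{1-2c})$ and operator norm $\tilde O(1/p)$. Moreover,
\[
\|\Pi'\tilde\Xi\Pi'\|_*\le2c^{-2}\sqrt p\,\|\Xi\|_F\le2c^{-2}\sqrt p\,\max|W_{jl}|\,\|W\|_F=O(p^{-c}).
\]
Thus $\|\tilde\Xi\|_*=\tilde O(p^{-c})$. Expanding $y_i^\top\tilde\Xi y_i$ around $m_i$, and using $m_i^\top\tilde\Xi m_i=d_i^\top\Xi d_i$, we get
\[
\E|\hat V-V|=\tilde O\big(\sqrt p\,\|\tilde\Xi\|_\op+\|\tilde\Xi\|_*\big)\to0 .
\]

\underline{Step 3}: If $V<\mu^2/4$, then $\P(\hat V\ge\mu^2/2)\to0$ and so $\P(S\ge s)\to0$. Otherwise $\hat V/V\to1$ in probability, and it suffices to show $q/\sqrt V\Rightarrow\N(0,1)$.

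Each $q_{jl}$ has mean zero given either of its two independent columns. For such sums, de Jong (1987, Proposition 3.2) gives the normal limit provided
\[
\sum\E q_{jl}^4,\qquad\sum\E q_{jl}^2q_{jm}^2,\qquad\sum\E q_{jl}q_{lm}q_{mr}q_{rj}
\]
are $o(V^2)$, where the sums run over distinct indices. As $|q_{jl}|\le TA^2|W_{jl}|$, the first two are $\tilde O(\sum_j(\sum_lW_{jl}^2)^2)=\tilde O(\|W\|_\op^2)$. The third equals $(b-1)\sum_i\tr((W\diag d_i)^4)$, minus the terms of this trace with $j=m$ or $l=r$. Both parts are $\tilde O(\|W\|_\op^2)$. This proves the bound on $\Psi$.

\underline{Step 4}: Let $P$ make the batches independent Gaussians with covariance $J\otimes(I_p+W)+(I_b-J)\otimes I_p$. This law is invariant. Lemma \ref{lem:lan} applies to the OLS residuals with $\Lambda=q$, and Lemma \ref{lem:reduce} gives the upper bound on power.

Under $P$, the batch-centered residuals are distributed as if $\epsilon$ had i.i.d.\ standard normal entries. So $A\le\log^2p$ and $\max|\tilde\epsilon_{t,j}|\le\log p$ with probability tending to one. Conditioning on the orbit of $\epsilon$, Step 2 gives $\hat V-V\to0$ in probability. The $d_{ij}$ are now independent with mean one and bounded variance, and $\diag\Xi=0$. Therefore $\E V\to\mu^2$ and $\var(V)=O(\|\Xi\mathbf 1\|^2+\|\Xi\|_F^2)\to0$.

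Hence $S=q/\mu+o_P(1)$, and $S\Rightarrow\N(\mu,1)$ under the alternative. For any $s>z$, we eventually have $\Psi(s)\le\alpha$, so the test rejects whenever $S\ge s$. Letting $s\downarrow z$ completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:tiles}}

\underline{Step 1}: Realize $W$ by rescaling $W_0$, the projection onto $\W$ of a standard Gaussian element $G$ of the space of symmetric matrices. We use the bound of Laurent and Massart (2000, Lemma 1):
\begin{equation}\label{eq:chi}
\P\big(|\chi_d^2-d|\ge2\sqrt{dx}+2x\big)\le2e^{-x}.
\end{equation}
Since $\dim\W=(p-k)^2/2+O(p)$, it gives $\|W_0\|_F^2/p^2\to(1-\kappa)^2/2$ in probability. By Jensen's inequality, $\E\|W_0\|_\op\le\E\|G\|_\op=O(\sqrt p)$. The entries of $W_0$ are Gaussian with variance at most one. Part (a) follows from Markov's inequality and a union bound.

\underline{Step 2}: For a partition $\mathcal P$ of the assets, let $H_{\mathcal P}$ be the block-diagonal matrix of tile projections, and let $W_{\mathcal P}$ be the block-diagonal part of $W$. The map $\Pi_{\mathcal P}W=H_{\mathcal P}(W-W_{\mathcal P})H_{\mathcal P}$ is an orthogonal projection onto a subspace of $\W$. Suppose exactly $m$ groups have more than $k$ assets, with sizes $k+d_1,\dots,k+d_m$. By general position, the subspace has dimension
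\[
\sum_{l<l'}d_ld_{l'}\le\tfrac12(1-1/m)(p-mk)_+^2,
\]
and it is trivial if $m\le1$. Apply \eqref{eq:chi} with $x=2p\log p$ to each of the at most $p^p$ partitions. The deviations are $o(p^2)$. So, with probability tending to one,
\begin{equation}\label{eq:ratio}
\max_{\mathcal P}\|\Pi_{\mathcal P}W\|_F^2\le(\eff(\kappa)+o(1))\|W\|_F^2 .
\end{equation}

\underline{Step 3}: Take a tile test with partitions $\mathcal P_1,\dots,\mathcal P_n$. Let $P$ make the batches independent centered Gaussians with covariances
\[
J\otimes(W-W_{\mathcal P_i})+I_b\otimes(I_p+W_{\mathcal P_i}).
\]
These are within $O(\|W\|_\op)$ of the identity in operator norm. Reordering the rows of each tile separately preserves this law, so the test has level $\alpha$ under $P$.

The covariances of the tile residuals of batch $i$ under the alternative and under $P$ differ by $(I_b-J)\otimes\Pi_{\mathcal P_i}W$. By \eqref{eq:ratio}, half the total squared Frobenius norm of these differences is at most $\mu^2\eff(\kappa)+o(1)$. Apply Lemma \ref{lem:lan} to the tile residuals, in orthonormal coordinates, along subsequences on which this quantity converges. This proves (b). \qed

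\end{document}
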